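\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bS}{\mathbf{S}}
\DeclareMathOperator{\co}{co}

\begin{document}

\title{Non-Bayesian Learning in Misspecified Models:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bervoets, Faure and Renou show that a conservative Bayesian with a misspecified model learns the best mixture of the candidate distributions. We give a short and elementary proof of their theorem, under the same assumptions. It follows a single number: the relative entropy between the set of optimal beliefs and the current belief.
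\end{abstract}

\section{Introduction}\label{sec:intro}

A Bayesian whose model is wrong ends up believing in the candidate distributions that are least wrong \citep{Berk}. \citet{BFR}, henceforth BFR, show that an agent who underreacts to news can do better. In period $n$, their agent moves only a fraction $\gamma_n$ of the way from the current belief to the Bayesian posterior. Their main theorem says that, if these weights vanish at a suitable rate, the agent's predictions converge to the best \emph{mixture} of the candidates. The weights need not be monotone and may vanish as slowly as $1/\log^2 n$. The optimal beliefs need not be unique or interior.

\medskip

BFR approximate the beliefs by an ordinary differential equation. Its rest points include every degenerate belief, and sometimes continua of suboptimal beliefs on the boundary of the simplex. Most of their proof is spent describing these rest points and ruling out the suboptimal ones. We prove the same result, Theorem \ref{th:main} below, without the differential equation and without looking at its rest points. The only outside tools are Pinsker's inequality, Azuma's inequality and the Borel--Cantelli lemma.

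\medskip

The idea is to change the measure of progress. The natural measure is the \emph{prediction loss} of a belief, that is, how far its expected log-likelihood falls short of the best attainable one. Near a degenerate belief, however, predictions hardly move, and the loss records almost no progress. The agent is nonetheless learning, because small probabilities are changing at a steady proportional rate. Relative entropy records proportional changes. We therefore define the \emph{divergence} of a belief as the smallest relative entropy of an optimal belief with respect to it.

\medskip

A direct computation gives, at every full-support belief and for small weights $\gamma$,
\[
(\text{expected change in divergence})\;\le\;-\gamma\times(\text{prediction loss})+\text{constant}\times\gamma^2 .
\]
By compactness, the loss is bounded away from zero wherever the divergence is. So the divergence is a nonnegative process that takes small steps and, above any given positive level, eventually drifts downward. Such a process tends to zero. The same inequality also yields BFR's result on constant weights (Proposition \ref{prop:constant}).

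\medskip

The ingredients have antecedents, which Section \ref{sec:lit} reviews. Apart from BFR, the closest papers are \citet{MT} and \citet{Zhou}. The former study the same rule under the name \emph{predictive recursion}, and obtain convergence under misspecification when $\sum_n\gamma_n^2<\infty$. The latter use a divergence from a solution set to study stochastic mirror descent, also when $\sum_n\gamma_n^2<\infty$. Our contribution is to observe that this one potential reduces the whole of BFR's theorem, slowly vanishing weights included, to a one-dimensional drift argument.

\section{The Problem}\label{sec:model}

The setting is that of BFR. Let $X$ and $\Theta$ be finite sets. Observations $x_1,x_2,\dots$ are independent with common law $p^*\in\Delta(X)$, and $\F_n:=\sigma(x_1,\dots,x_n)$. The agent entertains a family $\mathcal{P}=\{p_\theta:\theta\in\Theta\}\subset\Delta(X)$, to which $p^*$ need not belong. All these distributions have full support.\footnote{It is enough that each $p_\theta$ be positive on the support of $p^*$. In the proof of Theorem \ref{th:main}, one then lets $x$ range over that support.} In particular,
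\[
M:=\max_{\theta,\theta',x}\frac{p_\theta(x)}{p_{\theta'}(x)}\in[1,\infty).
\]

Let $\bS:=\Delta(\Theta)$ be the set of beliefs and $\bS^*$ the set of those with full support. A belief $q$ yields the prediction $p_q:=\sum_\theta q_\theta p_\theta$ and, after the observation $x$, the Bayesian posterior $B_\theta(q,x):=q_\theta p_\theta(x)/p_q(x)$. Starting from $q_0\in\bS^*$, beliefs follow the conservative rule
\begin{equation}\label{rule}
q_{n+1}=(1-\gamma_{n+1})\,q_n+\gamma_{n+1}\,B(q_n,x_{n+1}),\tag{C-Bay}
\end{equation}
with deterministic weights $\gamma_n\in(0,1]$. Every $q_n$ then lies in $\bS^*$.\footnote{The bound $\gamma_n\le1$ serves only to keep beliefs in $\bS^*$. The proof of Theorem \ref{th:main} uses the rule only for large $n$, so it allows finitely many larger weights, provided beliefs stay in $\bS^*$.}

\medskip

The quality of a belief is its expected log-likelihood, or negative cross-entropy,
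\[
V(q):=\sum_x p^*(x)\log p_q(x).
\]
This function is continuous on $\bS$. We write $V^*$ for its maximum and
\[
C:=\{q\in\bS: V(q)=V^*\}
\]
for the nonempty compact set of optimal beliefs. This is the set that BFR call $C_{k^*}$. The prediction loss of $q$ is $V^*-V(q)$.

\section{Underreaction and Convergence}\label{sec:main}

As in BFR, the weights satisfy
\begin{equation}\label{eq:weights}
\text{(i)}\quad\sum_n\gamma_n=\infty,\qquad\qquad
\text{(ii)}\quad\sum_n e^{-c/\gamma_n}<\infty\quad\text{for every }c>0.
\end{equation}
Condition (ii) forces $\gamma_n\to0$, but it is much weaker than square summability. Here is Theorem 1 of BFR.

\begin{theorem}\label{th:main}
Assume \eqref{eq:weights} and let $q_0\in\bS^*$. Almost surely, every limit point of $(q_n)_n$ belongs to $C$.
\end{theorem}

The strictly concave function $p\mapsto\sum_xp^*(x)\log p(x)$ has a unique maximizer $\bar p$ on the convex hull $\co\mathcal P$, and $p_q=\bar p$ for every $q\in C$. This gives the statement about predictions.

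\begin{corollary}
Under the same assumptions, $p_{q_n}\to\bar p$ almost surely. The limit is $p^*$ whenever $p^*\in\co\mathcal P$.
\end{corollary}

We now describe the proof, which is given in full in Section \ref{sec:proofs}. For $\lambda\in\bS$ and $q\in\bS^*$, define the relative entropy and the divergence by
\[
K(\lambda,q):=\sum_{\theta:\,\lambda_\theta>0}\lambda_\theta\log\frac{\lambda_\theta}{q_\theta},
\qquad\qquad
D(q):=\min_{\lambda\in C}K(\lambda,q).
\]
The minimum exists because $K(\cdot,q)$ is continuous. For each $\lambda\in C$, one update lowers $K(\lambda,q_n)$ in expectation by at least $\gamma_{n+1}(V^*-V(q_n))-M^2\gamma_{n+1}^2$, as soon as $\gamma_{n+1}\le1/2$. This bound does not involve $\lambda$, so it passes to the minimum $D$. An example shows why we work with $D$, rather than with $V$ or with a fixed $\lambda$.

\begin{example}\label{ex:coin}
A fair coin is tossed, but the agent thinks that the probability of heads is $1/5$, $2/5$ or $4/5$. The set $C$ is the segment joining $(1/2,0,1/2)$ to $(0,3/4,1/4)$.

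The three degenerate beliefs are suboptimal, yet the rule leaves them fixed. Near them, the loss is bounded away from zero while its expected change is arbitrarily small. An argument based on $V$ must treat these beliefs separately.

Now fix $\lambda\in C$ and suppose that $q_n$ is another point of $C$, with full support. Since $p_{q_n}=p^*$, the expected next belief is $q_n$. By Jensen's inequality, $K(\lambda,\cdot)$ \emph{rises} in expectation, although it is already positive. The rise is of order $\gamma_{n+1}^2$, and \eqref{eq:weights} does not make such terms summable.

The divergence $D$ has neither defect. It vanishes on $C\cap\bS^*$, and for small weights it has a uniformly negative drift near the degenerate beliefs.
\end{example}

\section{Discussion}\label{sec:discussion}

\subsection{Updating Weights}

BFR also consider a constant weight, which they analyze through the invariant measures of a Markov chain. The one-step bound covers this case directly.

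\begin{proposition}\label{prop:constant}
If $\gamma_n=\gamma\in(0,1/2]$ for all $n$ and $q_0\in\bS^*$, then almost surely
\[
\limsup_{n\to\infty}\frac1n\sum_{m=0}^{n-1}\bigl(V^*-V(q_m)\bigr)\le M^2\gamma .
\]
\end{proposition}

Hence, almost surely, every weak* limit point $\pi$ of the occupation measures $\frac1n\sum_{m<n}\delta_{q_m}$ satisfies $\int(V^*-V)\,d\pi\le M^2\gamma$. If such measures converge to $\pi^*$ along a sequence of weights tending to zero, then $\int(V^*-V)\,d\pi^*=0$. So $\pi^*$ is supported in $C$, which is Theorem 3 of BFR.

\medskip

BFR further mention, outside their Theorem 1, an extension to random weights. We make no claim about it: our proof uses deterministic weights to divide time into blocks in advance.

\subsection{Noisy Posteriors}

Let $\gamma_n<1$ satisfy \eqref{eq:weights}, and replace the posterior in \eqref{rule} by a random belief $b_{n+1}$. Enlarge $\F_n$ to include $b_1,\dots,b_n$, with $x_{n+1}$ still independent of $\F_n$. Suppose that, for some constant $M'$,
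\[
\E[b_{n+1}\mid\F_n,x_{n+1}]=B(q_n,x_{n+1})
\qquad\text{and}\qquad
b_{n+1,\theta}\le M'q_{n,\theta}\quad\text{for all }n,\theta.
\]
Then Theorem \ref{th:main} holds with the same proof. In Lemma \ref{lem:step}, take $u_\theta=b_{n+1,\theta}/q_{n,\theta}-1$. This variable lies in $[-1,M']$ and its conditional mean is unchanged, and the lemma uses nothing else about it.

\medskip

A side remark in BFR asserts that unbiasedness alone is enough. Some further restriction is in fact needed. Let $\Theta=\{\theta,\theta'\}$, $p^*=p_\theta\neq p_{\theta'}$ and $\gamma_n=(n+1)^{-1/2}$. Let $b_{n+1}$ be the point mass at a parameter drawn from $B(q_n,x_{n+1})$, which is an unbiased estimate. Until $\theta$ is first drawn, $q_{n,\theta}$ equals $a_n:=q_{0,\theta}\prod_{m=1}^n(1-\gamma_m)$. The conditional probability of drawing $\theta$ next is then less than one and at most $Ma_n$. Since $\sum_na_n<\infty$, with positive probability $\theta$ is never drawn. On that event $q_n\to\delta_{\theta'}$, whereas $C=\{\delta_\theta\}$.

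\section{Literature}\label{sec:lit}

\citet{ENS} study the rule \eqref{rule} in correctly specified models. Theorem \ref{th:main} is due to BFR, and theirs is the only earlier proof we know under \eqref{eq:weights}. It has four stages. They show that $V$ is a strict Lyapunov function for the mean differential equation. They decompose its rest points, face by face, into finitely many compact convex components. They invoke the limit-set theory of \citet{Benaim} to confine the limit points of the beliefs to one component. Finally, they exclude each suboptimal component by means of a weighted sum of log-beliefs tailored to it. These sums are local relatives of $D$. Because the drift bound for $D$ is global, we need no counterpart of the first three stages.

\medskip

In statistics, the rule goes back to \citet{SM} and \citet{NQZ}. \citet{TMG} prove consistency for correctly specified mixtures. \citet{MT} allow misspecification and obtain, in our notation, $V(q_n)\to V^*$. For square-summable weights, the conclusion of Theorem \ref{th:main} is thus already available from their work; see also \citet{Martin} for finite identifiable mixtures. The method of \citet{TMG} and \citet{MT} follows two quantities. The relative entropy from a fixed mixing distribution shows that the loss is small along a subsequence, and a second martingale argument shows that the loss converges. Both steps use $\sum_n\gamma_n^2<\infty$.

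In online learning, the rule is the Soft-Bayes algorithm of \citet{OLL}, a form of the Prod algorithm of \citet{CMS}. The computation for fixed $\lambda$ in Lemma \ref{lem:step} is the standard one in these two literatures, and Proposition \ref{prop:constant} is a stochastic counterpart of the Soft-Bayes regret bounds. Those bounds concern cumulative losses, not the convergence of the beliefs themselves.

\medskip

Minimizing a divergence over the solution set is a device from the analysis of mirror descent. Lemma \ref{lem:gap} is the entropic case of the ``reciprocity'' argument of \citet{Zhou}. Lemma \ref{lem:drift} combines two classical techniques. Exponential bounds on blocks of bounded total weight are the usual way to exploit condition (ii), as in \citet[Proposition 4.4]{Benaim}. The closing recursion is of the kind used by \citet{DS}. \citet{LXZ} give a related drift result for square-summable increments. None of the results discussed in this section is assumed below.

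\section{Proofs}\label{sec:proofs}

We use two textbook inequalities.
\begin{itemize}
\item \emph{Pinsker's inequality} \citep[Lemma 11.6.1]{CT}: $K(\lambda,q)\ge\frac12\|\lambda-q\|_1^2$ for all $\lambda\in\bS$ and $q\in\bS^*$. In particular, $D\ge0$.
\item \emph{Azuma's inequality} \citep{Azuma}: if $\xi_1,\dots,\xi_k$ are martingale differences and $|\xi_i|\le a_i$ for positive constants $a_i$, then $\mathbb P(\sum_i\xi_i\ge t)\le\exp\bigl(-t^2/(2\sum_ia_i^2)\bigr)$ for all $t>0$.
\end{itemize}

\subsection{Proof of Theorem \ref{th:main}}

There are three steps. A belief with a large divergence has a large loss. A large loss pushes the divergence down. Under \eqref{eq:weights}, noise cannot offset that push.

\begin{lemma}\label{lem:gap}
For every $\varepsilon>0$ there is $\eta>0$ such that $V^*-V(q)\ge2\eta$ whenever $q\in\bS^*$ and $D(q)\ge\varepsilon$.
\end{lemma}

\begin{proof}
Otherwise there are $q^i\in\bS^*$ with $D(q^i)\ge\varepsilon$ and $V(q^i)\to V^*$. Along a subsequence $q^i\to\lambda$, and $\lambda\in C$ by continuity of $V$. Then
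\[
D(q^i)\le K(\lambda,q^i)=\sum_{\theta:\,\lambda_\theta>0}\lambda_\theta\log\frac{\lambda_\theta}{q^i_\theta}\longrightarrow0,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:step}
If $\gamma:=\gamma_{n+1}\le1/2$, then $|D(q_{n+1})-D(q_n)|\le2M\gamma$ and
\begin{equation}\label{eq:step}
\E[D(q_{n+1})\mid\F_n]\le D(q_n)-\gamma\bigl(V^*-V(q_n)\bigr)+M^2\gamma^2 .
\end{equation}
\end{lemma}

\begin{proof}
The rule reads $q_{n+1,\theta}=q_{n,\theta}(1+\gamma u_\theta)$, where $u_\theta:=p_\theta(x_{n+1})/p_{q_n}(x_{n+1})-1$ lies in $[-1,M]$. So, for every $\lambda\in C$,
\begin{equation}\label{eq:increment}
K(\lambda,q_{n+1})-K(\lambda,q_n)=-\sum_\theta\lambda_\theta\log(1+\gamma u_\theta).
\end{equation}
For $t\ge-1/2$ we have $|\log(1+t)|\le2|t|$ and $\log(1+t)\ge t-t^2$. By the first bound, $K(\cdot,q_{n+1})$ and $K(\cdot,q_n)$ differ by at most $2M\gamma$ on $C$, and hence so do their minima.

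Next, since $r-1\ge\log r$ and $V(\lambda)=V^*$,
\[
\E\Bigl[\sum_\theta\lambda_\theta u_\theta\Bigm|\F_n\Bigr]
=\sum_xp^*(x)\Bigl(\frac{p_\lambda(x)}{p_{q_n}(x)}-1\Bigr)
\ge\sum_xp^*(x)\log\frac{p_\lambda(x)}{p_{q_n}(x)}=V^*-V(q_n).
\]
Applying the second bound to \eqref{eq:increment} therefore gives
\[
\E[D(q_{n+1})\mid\F_n]\le\E[K(\lambda,q_{n+1})\mid\F_n]\le K(\lambda,q_n)-\gamma\bigl(V^*-V(q_n)\bigr)+M^2\gamma^2 .
\]
Minimizing over $\lambda\in C$ yields \eqref{eq:step}.
\end{proof}

\begin{lemma}\label{lem:drift}
Assume \eqref{eq:weights}. Let $(Z_n)_n$ be nonnegative, integrable and adapted to $(\F_n)_n$. Suppose that there are positive constants $\varepsilon,\eta,L,N$ such that, for all $n>N$,
\[
|Z_n-Z_{n-1}|\le L\gamma_n,
\]
and
\[
\E[Z_n\mid\F_{n-1}]\le Z_{n-1}-\eta\gamma_n\quad\text{on the event }\{Z_{n-1}\ge\varepsilon\}.
\]
Then $\limsup_nZ_n\le3\varepsilon$ almost surely.
\end{lemma}

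\begin{proof}
Let $\tau:=\varepsilon/(2L)$, and choose $n_0\ge N$ with $\gamma_n\le\tau$ for all $n>n_0$. Cut the periods after $n_0$ into consecutive blocks $I_j=\{n_j+1,\dots,n_{j+1}\}$, closing each block as soon as its total weight reaches $\tau$. By (i), every block closes. Each has total weight in $[\tau,2\tau]$, so any two of $Z_{n_j},\dots,Z_{n_{j+1}}$ differ by at most $2L\tau=\varepsilon$.

The martingale differences $\xi_n:=Z_n-\E[Z_n\mid\F_{n-1}]$ satisfy $|\xi_n|\le2L\gamma_n$ for $n>N$. If $\bar\gamma_j$ is the largest weight in $I_j$, then $\sum_{n\in I_j}\gamma_n^2\le2\tau\bar\gamma_j$, and Azuma's inequality gives
\[
\mathbb P\Bigl(\sum_{n\in I_j}\xi_n\ge\frac{\eta\tau}{2}\Bigr)\le e^{-c/\bar\gamma_j},
\qquad c:=\frac{\eta^2\tau}{64L^2}.
\]
The blocks are disjoint, so these bounds are summable by (ii). By the Borel--Cantelli lemma, almost surely $\sum_{n\in I_j}\xi_n<\eta\tau/2$ for all large $j$.

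Take such a $j$. If $Z_{n-1}<\varepsilon$ for some $n\in I_j$, then $Z_{n_{j+1}}\le2\varepsilon$. If not, then $Z_n-Z_{n-1}\le-\eta\gamma_n+\xi_n$ for every $n\in I_j$, so $Z$ falls by at least $\eta\tau/2$ over the block. In both cases,
\[
Z_{n_{j+1}}\le\max\bigl\{2\varepsilon,\;Z_{n_j}-\eta\tau/2\bigr\}.
\]
Hence $Z_{n_j}\le2\varepsilon$ for all large $j$, and so $Z_n\le3\varepsilon$ for all large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix $\varepsilon>0$ and take $\eta$ from Lemma \ref{lem:gap}. Choose $N$ such that $\gamma_n\le\min\{1/2,\eta/M^2\}$ for all $n>N$. Each $Z_n:=D(q_n)$ takes finitely many values, so it is integrable. By Lemmas \ref{lem:gap} and \ref{lem:step}, the hypotheses of Lemma \ref{lem:drift} hold with $L=2M$. Thus $\limsup_nD(q_n)\le3\varepsilon$ almost surely. Taking $\varepsilon=1,1/2,1/3,\dots$, we obtain $D(q_n)\to0$ almost surely. By Pinsker's inequality,
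\[
\min_{\lambda\in C}\|\lambda-q_n\|_1\le\sqrt{2D(q_n)}\longrightarrow0 .
\]
Since $C$ is closed, it contains every limit point of $(q_n)_n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:constant}}

Let $\xi_m:=D(q_m)-\E[D(q_m)\mid\F_{m-1}]$. Summing \eqref{eq:step} gives
\[
0\le D(q_n)\le D(q_0)-\gamma\sum_{m=0}^{n-1}\bigl(V^*-V(q_m)\bigr)+nM^2\gamma^2+\sum_{m=1}^n\xi_m .
\]
Since $|\xi_m|\le4M\gamma$, Azuma's inequality and the Borel--Cantelli lemma show that $\frac1n\sum_{m=1}^n\xi_m\to0$ almost surely. Divide by $n\gamma$ and let $n\to\infty$. \qed

\end{document}
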